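\documentclass[1p,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{them}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Strong CHIP and linear regularity for all systems of convex sets with a given intersection in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The strong CHIP does not imply linear regularity in general. We determine the intersections for which it does. Let $A$ be a closed convex set in a Banach space. Every system of closed convex sets with intersection $A$ and the strong CHIP is linearly regular if and only if $A$ is generalized polyhedral or satisfies one explicit error bound, formulated through the faces of its normal cones. In a separable space this bound says that the extreme supporting half-spaces form a linearly regular representation of $A$. Outside the generalized polyhedral case, the regularity constants are then uniformly bounded, and we compute their supremum. The positive cone of a Banach lattice has this property exactly when the lattice is isomorphic to an AM-space. We also describe the cones for which the weak normal property forces the normal property.
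\end{abstract}

\begin{keyword}
strong CHIP\sep linear regularity\sep weak normality\sep extreme ray\sep AM-space
\MSC{52A07, 90C25, 46A55, 46B42}
\end{keyword}
\end{frontmatter}

\section{Introduction}

The strong conical hull intersection property (strong CHIP) and linear regularity both express that a system of convex sets describes its intersection well. The first says that normals to the intersection split into normals to the members, and so it provides multiplier rules. The second bounds the distance to the intersection by the distances to the members, and so it provides convergence rates for projection methods. Our aim is to find all intersections for which the first property forces the second.

For finitely many sets in a Euclidean space, Bauschke, Borwein and Li \cite{BBL} proved that bounded linear regularity implies the strong CHIP. Bauschke, Borwein and Tseng \cite{BBT} refuted the converse with cones in $\mathbb R^4$. Bakan, Deutsch and Li \cite{BDL} explained the gap in Hilbert space: the strong CHIP corresponds to a weak normal property, and linear regularity to a uniform normal property. Ng and Yang \cite{NY} described linear regularity of finite systems in Banach spaces through the strong CHIP and Jameson's property $(G)$. Hu \cite{Hu} measured the corresponding gap for a convex inequality.

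Infinite systems were studied by Li, Ng and Pong \cite{LNP}, Wei and He \cite{WH}, and Li and Ng \cite{LN}. Wei and He defined the normal and weak normal properties for arbitrary systems in Banach spaces. They showed that the strong CHIP implies the weak normal property of the cones of feasible directions, whereas linear regularity of a system of cones is equivalent to its normal property \cite[Proposition 5.1 and Theorem 5.3]{WH}.

These results test one given system. Since \cite{WH} puts no restriction on the index set, one can instead fix the intersection and let the system vary:
\begin{quote}
For which closed convex sets $A$ is every system with intersection $A$ and the strong CHIP linearly regular?
\end{quote}
The estimates of Hoffman \cite{Ho} and Robinson \cite{Ro} give two sufficient conditions, namely that $A$ is polyhedral, or that $A$ is bounded and has an interior point. We know of no earlier necessary condition. The closest result in spirit is due to Ernst and Th\'era \cite{ET}. They fix one member of a pair in a Euclidean space and decide when the strong CHIP forces exactness of the infimal convolution of the support functions.

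We answer the question for all closed convex sets in all Banach spaces (Theorem 5.1). The faces of the normal cones of $A$ define a function $e_A\le d(\cdot,A)$. The sets in question are the generalized polyhedra and the sets with $d(\cdot,A)\le\gamma e_A$ for some $\gamma$. In a separable space, $e_A(x)$ is the supremum of the distances from $x$ to the extreme supporting half-spaces of $A$. The main difficulty is necessity. In infinite dimensions these half-spaces may fail the strong CHIP, and there may be none at all, so another system has to be constructed. The answer separates sets which look alike: in $\ell_2$, a compact ellipsoid with dense span has the property and the Hilbert cube does not.

Section 2 fixes notation and collects known tools. Section 3 introduces $e_A$ and proves a decomposition lemma for normals. Section 4 contains a selection lemma, which allows infinitely many decompositions to be carried out without interference. The main theorem is proved in section 5. Section 6 treats the weak normal property and applies both results to Banach lattices.

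\section{Preliminaries}

Let $X$ be a real Banach space with closed unit ball $B_X$ and dual $X^*$. Throughout, $A$ is a closed convex set with $\emptyset\ne A\ne X$. For $f\in X^*$ and $a\in A$ put
$$
\sigma(f):=\sup_{y\in A}f(y),\qquad A^\circ:=\{f:\sigma(f)\le1\},\qquad N(A,a):=\{f: f(a)=\sigma(f)\}.
$$
The elements of $\bigcup_{a\in A}N(A,a)$ are the {\it support functionals} of $A$. We often use
\begin{equation}\label{basic}
f(x)-\sigma(f)\le\|f\|\,d(x,A).
\end{equation}
If $f$ is a support functional of norm one, then $H_f:=\{y:f(y)\le\sigma(f)\}$ satisfies $d(x,H_f)=[f(x)-\sigma(f)]_+$. The set $A$ is {\it generalized polyhedral} if it is the intersection of a closed affine subspace with finitely many closed half-spaces.

A {\it face} of a convex cone $N$ is a convex subcone $\Phi\neq\{0\}$ such that $g,h\in N$ and $g+h\in\Phi$ imply $g,h\in\Phi$. A face of the form $\mathbb R_+f$ is an {\it extreme ray}. Each nonzero $f\in N$ generates the face $\{h\in N: f-th\in N\text{ for some }t>0\}$. Every face contains $N\cap(-N)$. If the affine hull ${\rm aff}A$ is dense, then every $N=N(A,a)$ is pointed, that is, $N\cap(-N)=\{0\}$.

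\medskip
\noindent{\bf Definition 2.1.} A {\it representation} of $A$ is a collection $\{A_i:i\in I\}$ of closed convex sets with intersection $A$, where $I$ is any nonempty set. Its {\it residual} is $q(x):=\sup_{i\in I}d(x,A_i)$.

(i) It has the {\it strong CHIP} if $N(A,a)=\sum_{i\in I}N(A_i,a)$ for all $a\in A$. As in \cite{WH}, the right side consists of finite sums.

(ii) It is {\it linearly regular} if $d(\cdot,A)\le\gamma q$ for some $\gamma>0$. The infimum of these $\gamma$ is denoted by $\gamma(A_i:i\in I)$, with $\inf\emptyset=+\infty$.

\medskip
Suppose that $f=\sum g_i$ is a finite sum with $g_i\in N(A_i,a)$. Then $f(x-a)\le q(x)\sum\|g_i\|$. Hence the strong CHIP implies the following condition:
\begin{equation}\label{W}
\text{for each support functional $f$ there is $c_f>0$ with } f-\sigma(f)\le c_f\,q\text{ on }X.
\end{equation}

We need two published results. The first combines theorems of Br\o ndsted and Rockafellar \cite{BR} and Bishop and Phelps \cite{BP}.

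\begin{lem}
{\rm(a)} Let $a'\in A$, $f\in X^*$ and $\eta,\lambda>0$ satisfy $f(a')\ge\sigma(f)-\eta$. Then there are $a\in A$ and $g\in N(A,a)$ with $\|g-f\|\le\lambda$ and $\|a-a'\|\le\eta/\lambda$.

{\rm(b)} If $x\notin A$, then $f(x)>\sigma(f)$ for some support functional $f$.
\end{lem}

The second is the theorem of Banakh and Hetman \cite[Theorem 1.1]{BH}, applied inside the closed affine hull of $A$.

\begin{lem}
If $A$ is not generalized polyhedral, there are distinct points $x_n\in\overline{\rm aff}A\setminus A$ $(n\in\mathbb N)$ such that $[x_n,x_k]\cap A\ne\emptyset$ whenever $n\neq k$. In particular, each $f\in X^*$ satisfies $f(x_n)>\sigma(f)$ for at most one $n$.
\end{lem}

The next lemma records the easy sufficient conditions. The arguments go back to \cite{Ho} and \cite{Ro}.

\begin{lem}
{\rm(a)} If $A$ is generalized polyhedral, every representation satisfying \eqref{W} is linearly regular.

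{\rm(b)} If ${\rm int}A\ne\emptyset$ and $A$ is bounded or is a cone, every representation is linearly regular.
\end{lem}
\begin{proof}
(a) After a translation, $A=\{y\in Y:f_j(y)\le\sigma(f_j),\ 1\le j\le k\}$ for a closed subspace $Y$. The image of $A$ under $(f_1,\dots,f_k)$ is a polyhedron, so each $f_j$ is a support functional. Hoffman's bound in $Y$ (see \cite[Theorem 2.200]{BS}), applied at points of $Y$ almost nearest to $x$, gives a constant $c$ with
$$
d(x,A)\le c\Big(d(x,Y)+\sum_{j=1}^k[f_j(x)-\sigma(f_j)]_+\Big)\quad\forall x\in X.
$$
By \eqref{W}, the sum is at most a multiple of $q(x)$. Also by \eqref{W}, every $f\in Y^\perp$ is bounded on $\{x/q(x):x\notin A\}$. The uniform boundedness principle shows that the image of this set in $X/Y$ is bounded. Thus $d(x,Y)$ is also at most a multiple of $q(x)$.

(b) Let $b+\delta B_X\subset A$ and $t>q(x)$. Write $x=x_i+z_i$ with $x_i\in A_i$ and $\|z_i\|\le t$, and put $b_i:=b+\delta z_i/t\in A$. The point
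$$
y:=\frac{\delta x+tb}{\delta+t}=\frac{\delta x_i+tb_i}{\delta+t}
$$
lies in every $A_i$, and $x-y=(t/\delta)(y-b)$. Hence $d(x,A)\le t\,{\rm diam}(A)/\delta$. If $A$ is a cone, then $x+(t/\delta)b=x_i+(t/\delta)b_i\in A_i+A\subset A_i$ for all $i$, and hence $d(x,A)\le t\|b\|/\delta$.
\end{proof}

\section{Faces of normal cones and the facial residual}

A representation with the strong CHIP must contribute a normal to each face of each normal cone of $A$. The following function measures what these unavoidable normals guarantee.

\medskip
\noindent{\bf Definition 3.1.} The {\it facial residual} of $A$ is
$$
e_A(x):=\sup_{a,\Phi}\Big[\inf\{g(x-a):g\in\Phi,\ \|g\|=1\}\Big]_+,
$$
where $a$ runs over $A$ and $\Phi$ runs over the faces of $N(A,a)$. We call $H_f$ an {\it extreme supporting half-space} if $f$ has norm one and spans an extreme ray of some $N(A,a)$.

\begin{pro}
{\rm(i)} If a representation has the strong CHIP, then $e_A\le q$. In particular $e_A\le d(\cdot,A)$.

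{\rm(ii)} If ${\rm aff}A$ is not dense, then $e_A=0$.

{\rm(iii)} If $X$ is separable, then $e_A(x)$ is the supremum of $d(x,H)$ over all extreme supporting half-spaces $H$, with $\sup\emptyset=0$.
\end{pro}
\begin{proof}
(i) Let $\Phi$ be a face of $N(A,a)$. Write a nonzero element of $\Phi$ as a finite sum of $g_i\in N(A_i,a)\subset N(A,a)$. All the $g_i$ lie in $\Phi$, and a nonzero one satisfies $g_i(x-a)/\|g_i\|\le d(x,A_i)$. The last assertion is the case of the representation $\{A\}$.

(ii) Some $\ell$ of norm one is constant on $A$. Every face of every normal cone contains both $\ell$ and $-\ell$.

(iii) The supremum $s$ in the statement is at most $e_A(x)$. Suppose that $s<\beta<\alpha<e_A(x)$. By (ii), the normal cones are pointed. Choose $a\in A$ and a face $\Phi$ of $N:=N(A,a)$ such that $g(v)\ge\alpha\|g\|$ on $\Phi$, where $v:=x-a$. The convex set
$$
Q:=\{g\in N:g(v)=1,\ \|g\|\le1/\beta\}
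$$
is weak$^*$-compact and metrizable, and it contains some $f\in\Phi$.

Let $g$ be an extreme point of $Q$ and suppose that $\|g\|<1/\beta$. If $g=g_1+g_2$ with $g_1,g_2\in N$, then $g+t(g_1-g_1(v)g)\in Q$ for small $|t|$, so $g_1=g_1(v)g$. Thus $g$ spans an extreme ray of $N$, and $s\ge1/\|g\|>\beta$, which is false. So all extreme points of $Q$ have norm $1/\beta>1/\alpha$.

By Choquet's theorem \cite{Ph}, $f$ is the barycenter of a probability measure $\mu$ carried by the extreme points of $Q$. These points are covered by countably many sets $W=\{g\in Q:g(y)>1/\alpha\}$ with $y\in B_X$. Take one with $\mu(W)>0$ and put $h:=\int_Wg\,d\mu(g)$. Both $h$ and $f-h$ lie in $N$, so $h\in\Phi$. But $\alpha\|h\|\ge\alpha h(y)>\mu(W)=h(v)$, a contradiction.
\end{proof}

We now split a normal which detects $x$ too well into normals which detect it only slightly better than $e_A$ requires. The lower bound in \eqref{dec} will be as important as the upper one.

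\begin{lem}
Let ${\rm aff}A$ be dense and let $e_A(x)<\varepsilon<\varepsilon'$. If $f\in N(A,a)$ and $f(x-a)>\varepsilon'\|f\|$, then $f$ is a finite sum of functionals $g\in N(A,a)$ with
\begin{equation}\label{dec}
\varepsilon\|g\|\le g(x-a)\le\varepsilon'\|g\|.
\end{equation}
\end{lem}
\begin{proof}
Put $v:=x-a$, $N:=N(A,a)$ and
$$
C:=\{g\in N:g(v)\ge\varepsilon\|g\|\},\qquad D:=\{g\in N:g(v)=\varepsilon\|g\|\}.
$$
The set $C$ is a closed convex cone. We claim that for each nonzero $u\in C$ there is a nonzero $g\in D$ with $u-g\in C$.

If $u\in D$, take $g=u$. Otherwise $u(v)>\varepsilon\|u\|$. Since $e_A(x)<\varepsilon$, the face of $N$ generated by $u$ contains an $h$ with $h(v)<\varepsilon\|h\|$. After scaling $h$ we have $u-h\in N$. By continuity, the segment $[h,u]$ contains some $g'\in D$. Here $u-g'\in N$, and $g'\ne0$ because $N$ is pointed. For small $t>0$ we get $u-tg'\in C$, which proves the claim.

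Put $f_0:=f$. Given $f_{n-1}\in C$, consider all $g\in D$ with $f_{n-1}-g\in C$. They include $0$, and their norms are at most $f_{n-1}(v)/\varepsilon$. Choose one of them, $g_n$, whose norm is at least half the supremum of these norms, and put $f_n:=f_{n-1}-g_n$. Then $g_1\ne0$ and $\varepsilon\sum_n\|g_n\|=\sum_ng_n(v)\le f(v)$. So $f_n$ converges in norm to some $f_\infty\in C$.

If $f_\infty\neq0$, the claim gives a nonzero $g\in D$ with $f_\infty-g\in C$. Then
$$
f_n-g=(f_\infty-g)+\sum_{k>n}g_k\in C,
$$
so $\|g_{n+1}\|\ge\|g\|/2$ for all $n$, which is impossible. Therefore $f=\sum_ng_n$.

The functionals $h_n:=g_1+\sum_{k>n}g_k$ lie in $C$ and converge to $g_1$, and $g_1(v)<\varepsilon'\|g_1\|$. For large $n$, all terms of $f=h_n+g_2+\dots+g_n$ therefore satisfy \eqref{dec}.
\end{proof}

\begin{pro}
The function $e_A$ is convex.
\end{pro}
\begin{proof}
By Proposition 3.1(ii) we may assume that ${\rm aff}A$ is dense. Let $x=\lambda x_1+(1-\lambda)x_2$ with $0\le\lambda\le1$, and let $\varepsilon_j>e_A(x_j)$ for $j=1,2$. Suppose that $\alpha>0$ and that $g(x-a)\ge\alpha\|g\|$ on a face $\Phi$ of $N(A,a)$. Fix a nonzero $f\in\Phi$.

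For each $j$, the functional $f$ is a finite sum of $g\in N(A,a)$ with $g(x_j-a)\le\varepsilon_j\|g\|$: either $f$ itself satisfies this inequality, or Lemma 3.1 applies. The summands lie in $\Phi$, so $g(x_j-a)\le(\varepsilon_j/\alpha)g(x-a)$. Adding gives $f(x_j-a)\le(\varepsilon_j/\alpha)f(x-a)$. Since $f(x-a)>0$, a convex combination of these two inequalities yields $\alpha\le\lambda\varepsilon_1+(1-\lambda)\varepsilon_2$.
\end{proof}

Call a set $S$ of support functionals of norm one {\it generating} if, for each $a\in A$, every element of $N(A,a)$ is a finite nonnegative combination of elements of $S\cap N(A,a)$.

\begin{pro}
{\rm(i)} If $S$ is generating, then $\{H_f:f\in S\}$ is a representation of $A$ with the strong CHIP.

{\rm(ii)} If ${\rm aff}A$ is dense, then $e_A(x)$ is the infimum of $q(x)$ over all representations with the strong CHIP.
\end{pro}
\begin{proof}
(i) A point $y\in\bigcap_{f\in S}H_f$ satisfies $g(y-a)\le0$ for all $a\in A$ and $g\in N(A,a)$. So $y\in A$ by Lemma 2.1(b). The strong CHIP holds because $N(H_f,a)=\mathbb R_+f$ for $f\in S\cap N(A,a)$.

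(ii) Let $\varepsilon'>e_A(x)$. By Lemma 3.1, the support functionals of norm one with $f(x)-\sigma(f)\le\varepsilon'$ form a generating set. Now use (i) and Proposition 3.1(i).
\end{proof}

\section{Selection of disjoint cones of functionals}

The representation in Proposition 3.3(ii) depends on $x$. To disprove linear regularity we need one representation whose residual is small along a whole sequence of points. For $x\in X$ and $\varepsilon>0$, consider the following cone of Bishop--Phelps type and the associated function:
\begin{align*}
P(x,\varepsilon)&:=\{f\in X^*:f(x)-\sigma(f)\ge\varepsilon\|f\|\},\\
p_{x,\varepsilon}(y)&:=\sup\{f(y)-\sigma(f):f\in P(x,\varepsilon),\ \|f\|\le1\}.
\end{align*}
The function $p_{x,\varepsilon}$ is convex and $0\le p_{x,\varepsilon}\le d(\cdot,A)$. The decomposition in Lemma 3.1 takes place inside $P(x,\varepsilon)$. Hence two decompositions do not interfere if their cones meet only at $0$.

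\medskip
\noindent{\bf Definition 4.1.} An {\it estimator} is a convex function $r$ on $X$ with $e_A\le r\le d(\cdot,A)$. It is {\it regular} if $d(\cdot,A)\le Mr$ for some $M$, and {\it irregular} otherwise.

\medskip
An estimator vanishes on $A$. It is $1$-Lipschitz, because
$$
r(x+v)-r(x)\le\lim_{t\to\infty}\frac{r(x+tv)-r(x)}t\le\|v\|.
$$

\begin{lem}
Let ${\rm aff}A$ be dense, let $r$ be an irregular estimator and let $m\ge1$. Then there are $x\in X$ and $\varepsilon>0$ such that
\begin{equation}\label{adm}
r(x)<\varepsilon\le d(x,A)/m
\end{equation}
and the estimator $\max\{r,p_{x,\varepsilon}\}$ is still irregular.
\end{lem}
\begin{proof}
Call $(x,\varepsilon)$ {\it admissible} if it satisfies \eqref{adm}. Such pairs exist because $r$ is irregular. Suppose, for a contradiction, that $\max\{r,p_{x,\varepsilon}\}$ is regular for every admissible pair. Fix an admissible pair $(x_0,\varepsilon_0)$ and write $P:=P(x_0,\varepsilon_0)$ and $p:=p_{x_0,\varepsilon_0}$. There is $M\ge1$ with
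\begin{equation}\label{H}
d(\cdot,A)\le M\max\{r,p\}.
\end{equation}
In particular $P\ne\{0\}$.

Pick $y_0\in A$. The subspace $\bigcup_{\mu>0}\mu(A-A)$ is dense, so there are $\mu>0$ and $b,b'\in A$ with $\|x_0-y_0-\mu(b-b')\|\le\varepsilon_0/2$. For $f\in P$ we have $f(x_0-y_0)\ge\varepsilon_0\|f\|$, and hence $f(b-b')\ge c\|f\|$ with $c:=\varepsilon_0/(2\mu)$. Everything in the lemma is invariant under translations, so we may assume that $b'=0$. Then $0\in A$ and
\begin{equation}\label{size}
c\|f\|\le f(b)\le\sigma(f)\le\|x_0\|\,\|f\|\quad\forall f\in P.
\end{equation}
Put $\delta:=c/(3m)$ and $T:=\{f\in A^\circ:\|f\|\le1/\delta\}$. For $a\in A$ and $t>0$ define the weak$^*$-compact sets
$$
Z(a):=\{f\in T:f(a)=1\},\qquad U(a,t):=\{f\in T:f(a)\ge1-t\},
$$
and put
$$
\kappa(a):=\inf_{t>0}\frac{r((1+t)a)}{t}=\lim_{t\downarrow0}\frac{r((1+t)a)}{t}.
$$
Call $a\in A$ {\it critical} if $Z(a)\ne\emptyset$ and $\kappa(a)<\delta/M$. We shall find one extreme normal common to all critical points. This will contradict $r\ge e_A$.

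\medskip
{\bf Step 1.} {\it There are $L,\theta>0$ with the following property. If $r(x)<\rho\le\theta\,d(x,A)$, then there are a critical point $a$ and $s>1$ with}
\begin{equation}\label{near}
\|x-sa\|\le L\rho,\qquad\kappa(a)\le L\rho/d(x,A).
\end{equation}

We require $\theta\le1/M$. Then $Mr(x)<d(x,A)$, so \eqref{H} gives $0<d(x,A)\le Mp(x)$. Let
$$
s:=\sup\{f(x)/\sigma(f):f\in P\setminus\{0\}\}.
$$
By \eqref{size}, $1<s<\infty$ and $p(x)\le(s-1)\|x_0\|$. Therefore
\begin{equation}\label{s}
s-1\ge\frac{d(x,A)}{M\|x_0\|}.
\end{equation}
Put $x':=x/s$ and $\eta:=M\rho/s$. We have $p(x')=0$ and $r(x')\le r(x)/s<\rho/s$. By \eqref{H} there is $a'\in A$ with $\|x'-a'\|<\eta$. By the definition of $s$ and \eqref{size}, some $f\in P$ of norm one satisfies $f(x')>\sigma(f)-\eta$. Thus $f(a')>\sigma(f)-2\eta$.

Apply Lemma 2.1(a) with $\lambda:=c/(2\|b\|)$, which is at most $1/2$ by \eqref{size}. We obtain $a\in A$ and $g\in N(A,a)$ with $\|g-f\|\le\lambda$ and $\|a-a'\|\le2\eta/\lambda$. Then $\|g\|\le3/2$ and $\sigma(g)\ge g(b)\ge c/2$, so $g/\sigma(g)\in Z(a)$. Moreover $\|x-sa\|\le L_1\rho$, where $L_1:=M(1+2/\lambda)$. Since $r$ is $1$-Lipschitz, \eqref{s} gives
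$$
\kappa(a)\le\frac{r(sa)}{s-1}\le\frac{(1+L_1)M\|x_0\|\,\rho}{d(x,A)}.
$$
So \eqref{near} holds with $L:=\max\{L_1,(1+L_1)M\|x_0\|\}$, and $a$ is critical provided that $\theta<\delta/(ML)$.

\medskip
{\bf Step 2.} {\it Let $a$ be critical and let $t>0$. There is no sequence $z_n\notin A$ such that $r(z_n)/d(z_n,A)\to0$ and $f(z_n)\le1$ for all $f\in U(a,t)$ and all $n$.}

Since $U(a,t)$ increases with $t$, it suffices to consider small $t$. For such $t$, inequality \eqref{basic}, applied to an element of $Z(a)$, gives
$$
d((1+t)a,A)\ge\delta t>Mr((1+t)a).
$$
By \eqref{H}, $p((1+t)a)>0$. So there is $f_t\in P$ with $\sigma(f_t)=1$ and $f_t(a)>1/(1+t)$, and $\|f_t\|\le1/c$ by \eqref{size}. A weak$^*$ cluster point of $f_t$ as $t\downarrow0$ is an element of $Z(a)$ of norm at most $1/c$. Hence $d((1+t)a,A)\ge ct\ge m\delta t$ for all $t>0$. It follows that $((1+t)a,\delta t)$ is admissible for small $t$.

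Let $f\in P((1+t)a,\delta t)$ be nonzero. From
$$
(1+t)f(a)-\sigma(f)\ge\delta t\|f\|\quad\text{and}\quad f(a)\le\sigma(f)
$$
we get $\sigma(f)\ge\delta\|f\|$ and $f(a)\ge\sigma(f)/(1+t)$. Thus $f/\sigma(f)\in U(a,t)$. A sequence as in the statement would therefore satisfy $p_{(1+t)a,\delta t}(z_n)=0$. This contradicts the regularity of $\max\{r,p_{(1+t)a,\delta t}\}$.

\medskip
{\bf Step 3.} {\it If $a$ and $a'$ are critical, then $Z(a)\cap Z(a')\ne\emptyset$.}

We first prepare some test points, which will also be used in Step 4. By Step 1 and the irregularity of $r$, there are critical points $a_n$ with $\kappa(a_n)\to0$. Choose $t_n>0$ with $r((1+t_n)a_n)/t_n\to0$. This remains true if the $t_n$ are decreased. For $y\in A$ and $\tau\ge0$ put
\begin{equation}\label{z}
w_n:=t_n^{-1}+\tau,\qquad z_n:=\frac{(1+t_n^{-1})a_n+\tau y}{w_n}.
\end{equation}
The point $z_n$ is a convex combination of $(1+t_n)a_n$ and $y$, so
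\begin{equation}\label{z1}
w_nr(z_n)\le r((1+t_n)a_n)/t_n\to0.
\end{equation}
For every $f\in X^*$,
\begin{equation}\label{z2}
w_n(f(z_n)-1)=1-(1+t_n^{-1})(1-f(a_n))-\tau(1-f(y)).
\end{equation}
Together with \eqref{basic}, this shows that
\begin{equation}\label{z3}
w_nd(z_n,A)\ge\delta/2\quad\text{if some $f\in Z(a_n)$ satisfies }\tau(1-f(y))\le1/2.
\end{equation}

Now suppose that $Z(a)\cap Z(a')=\emptyset$. By compactness, $U(a,2t)\cap U(a',2t)=\emptyset$ for some $t>0$.

Assume first that $Z(a_n)\cap U(a,t)=\emptyset$ for infinitely many $n$. For these $n$, the maximum of $f(a_n)$ over $U(a,t)$ is less than $1$. Take $\tau=0$ and decrease $t_n$ so that $z_n=(1+t_n)a_n$ satisfies $f(z_n)\le1$ on $U(a,t)$. By \eqref{z1} and \eqref{z3}, this contradicts Step 2 for $a$.

So $Z(a_n)$ meets $U(a,t)$ for all large $n$. Take $y=a$ and $\tau=1/(2t)$. Then \eqref{z1} and \eqref{z3} give $r(z_n)/d(z_n,A)\to0$. If $f\in U(a',2t)$, then $1-f(a)>2t$, and \eqref{z2} gives $f(z_n)\le1$. This contradicts Step 2 for $a'$.

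\medskip
{\bf Step 4.} {\it Conclusion.}

Let $a$ and $a'$ be critical. Their midpoint $a''$ satisfies $Z(a'')=Z(a)\cap Z(a')$ and $\kappa(a'')\le(\kappa(a)+\kappa(a'))/2$. By Step 3 it is critical. Thus the compact sets $Z(a)$, with $a$ critical, have the finite intersection property. Let $f_0$ belong to all of them. Then $\sigma(f_0)=1$ and $f_0\in N(A,a)$ for every critical $a$.

We show that $f_0$ spans an extreme ray of $N(A,a_1)$. Let $f_0=g+h$ with $g,h\in N(A,a_1)$. For every critical $a$,
$$
\sigma(g)+\sigma(h)=f_0(a_1)=1=g(a)+h(a),
$$
so $g(a)=\sigma(g)$. Hence $\ell:=g-\sigma(g)f_0$ vanishes at all critical points.

Fix $y\in A$, choose $\tau>0$ with $\tau(1-f_0(y))\le1/2$, and define $z_n$ by \eqref{z}. Put $\rho_n:=r(z_n)+1/(nw_n)$. By \eqref{z1} and \eqref{z3}, $w_n\rho_n\to0$ and $w_nd(z_n,A)\ge\delta/2$. For large $n$, Step 1 shows that $z_n$ is within $L\rho_n$ of a multiple of a critical point. Since $\ell(a_n)=0$, we get
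$$
\tau|\ell(y)|=w_n|\ell(z_n)|\le L\|\ell\|\,w_n\rho_n\to0.
$$
So $\ell$ vanishes on $A$, and by density $\ell=0$. Thus $g=\sigma(g)f_0$ with $\sigma(g)\ge0$, and $\mathbb R_+f_0$ is a face of $N(A,a_1)$.

By Definition 3.1, for every $t>0$,
$$
r((1+t)a_1)\ge e_A((1+t)a_1)\ge t/\|f_0\|\ge\delta t.
$$
Hence $\kappa(a_1)\ge\delta$, although $a_1$ is critical. This contradiction proves the lemma.
\end{proof}

\section{Strong CHIP and linear regularity}

We first treat sets whose affine hull is not dense. For them, two sets suffice to give a counterexample.

\begin{pro}
Suppose that $A$ lies in a closed hyperplane $A_1$ and is not generalized polyhedral. Then there is a closed convex set $A_2$ such that $\{A_1,A_2\}$ represents $A$, has the strong CHIP and is not linearly regular. If $A$ is a cone, $A_2$ can be taken to be a cone.
\end{pro}
\begin{proof}
We may assume that $0\in A$ and $A_1=\ker\ell$. Choose $w$ with $\ell(w)=1$. Take $x_n\in A_1\setminus A$ from Lemma 2.2 and put $\delta_n:=d(x_n,A)/n$. Let $A_2$ be the closed convex hull of $A\cup\{x_n+\delta_nw:n\in\mathbb N\}$. If $A$ is a cone, take the closed convex conical hull instead.

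Let $\sigma(f)<\infty$. Since $f(x_n)>\sigma(f)$ for at most one $n$, there is $\lambda\ge0$ with $f(x_n)-\lambda\delta_n\le\sigma(f)$ for all $n$. Hence
$$
f-\lambda\ell\le\sigma(f)\quad\text{on }A_2.
$$
In the conical case this uses $\sigma(f)=0$. It follows that $f\le\sigma(f)$ on $A_1\cap A_2$ for all such $f$, so $A_1\cap A_2=A$. If $f\in N(A,a)$, then
$$
f=\lambda\ell+(f-\lambda\ell)\in N(A_1,a)+N(A_2,a),
$$
which is the strong CHIP. Finally, $q(x_n)\le\|w\|\,d(x_n,A)/n$.
\end{proof}

We can now prove the main result.

\begin{them}
For a closed convex set $A$ with $\emptyset\neq A\ne X$ in a Banach space $X$, the following are equivalent:

{\rm(i)} every representation of $A$ with the strong CHIP is linearly regular;

{\rm(ii)} $A$ is generalized polyhedral, or there is $\gamma>0$ such that
\begin{equation}\label{EB}
d(x,A)\le\gamma\,e_A(x)\quad\forall x\in X.
\end{equation}
If ${\rm aff}A$ is dense, then moreover
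\begin{equation}\label{const}
\sup\gamma(A_i:i\in I)=\sup_{x\notin A}\frac{d(x,A)}{e_A(x)}\in[1,+\infty],
\end{equation}
where the first supremum is over all representations with the strong CHIP.
\end{them}
\begin{proof}
{\bf The sufficiency part.} If $A$ is generalized polyhedral, use \eqref{W} and Lemma 2.3(a). If \eqref{EB} holds, use Proposition 3.1(i).

{\bf The necessity part.} Suppose that (ii) fails. By Proposition 5.1 we may assume that ${\rm aff}A$ is dense. By Propositions 3.1(i) and 3.2, $r_0:=e_A$ is an irregular estimator. Repeated use of Lemma 4.1 gives points $x_n$, numbers $\varepsilon_n>0$ and irregular estimators $r_n$ such that
$$
r_{n-1}(x_n)<\varepsilon_n\le d(x_n,A)/n,\qquad r_n=\max\{r_{n-1},p_{x_n,\varepsilon_n}\}.
$$
Write $P_n:=P(x_n,\varepsilon_n)$. If $k<n$ and $f\in P_k$ has norm one, then
$$
f(x_n)-\sigma(f)\le r_{n-1}(x_n)<\varepsilon_n.
$$
Hence $P_k\cap P_n=\{0\}$ whenever $k\ne n$.

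Let $S$ be the set of support functionals $f$ of norm one with
$$
f(x_n)-\sigma(f)\le2\varepsilon_n\quad\forall n\in\mathbb N.
$$
We claim that $S$ is generating. Let $f\in N(A,a)\setminus S$ have norm one. Then $f(x_n-a)>2\varepsilon_n$ for some $n$. Since $e_A(x_n)<\varepsilon_n$, Lemma 3.1 writes $f$ as a finite sum of nonzero $g\in N(A,a)\cap P_n$ with $g(x_n)-\sigma(g)\le2\varepsilon_n\|g\|$. For $k\neq n$ such a $g$ is not in $P_k$, so $g(x_k)-\sigma(g)<\varepsilon_k\|g\|$. Thus $g/\|g\|\in S$, which proves the claim.

By Proposition 3.3(i), $\{H_f:f\in S\}$ represents $A$ and has the strong CHIP. Its residual satisfies $q(x_n)\le2\varepsilon_n\le2d(x_n,A)/n$. So (i) fails.

Finally, $\gamma(A_i:i\in I)=\sup_{x\notin A}d(x,A)/q(x)$ for every representation. Interchanging the two suprema and using Proposition 3.3(ii) gives \eqref{const}.
\end{proof}

\noindent{\bf Remark 5.1.} Theorem 5.1 contains a uniform boundedness principle. If $A$ is not generalized polyhedral and each representation with the strong CHIP is linearly regular, then one constant serves for all of them. The exception is needed, as pairs of lines through the origin of $\mathbb R^2$ show.

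\begin{coro}
If $X$ is separable, the following are equivalent:

{\rm(i)} every countable representation of $A$ with the strong CHIP is linearly regular;

{\rm(ii)} $A$ is generalized polyhedral, or its extreme supporting half-spaces form a linearly regular representation of $A$.

\noindent If $\dim X=n<\infty$, it suffices in {\rm(i)} to consider representations by at most $n+1$ sets.
\end{coro}
\begin{proof}
By Proposition 3.1(iii), condition (ii) is condition (ii) of Theorem 5.1. It remains to reduce the size of the system $\{H_f:f\in S\}$ constructed there. Let $q$ be its residual.

Choose a bounded countable family $\{w_j\}$ in $X$ such that each $f$ of norm one has $f(w_j)\ge1$ for some $j$. A dense sequence in $2B_X$ will do. In dimension $n$, take the $n+1$ vertices of a simplex containing $B_X$. Let $A_j$ be the intersection of all $H_f$ with $f\in S$ and $f(w_j)\ge1$, an empty intersection being $X$. Then $\{A_j\}$ represents $A$, and it has the strong CHIP because $S$ is generating. Since $x-q(x)w_j\in A_j$, its residual is at most $q\sup_j\|w_j\|$. So it is not linearly regular.
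\end{proof}

\begin{coro}
Let $A\subset\mathbb R^n$ be compact or a cone. Every representation of $A$ with the strong CHIP is linearly regular if and only if $A$ is polyhedral or ${\rm int}A\neq\emptyset$. In all other cases there is a counterexample consisting of two sets.
\end{coro}
\begin{proof}
Use Lemma 2.3 and Proposition 5.1, since a convex set with empty interior in $\mathbb R^n$ lies in a hyperplane.
\end{proof}

Thus every nonpolyhedral closed convex cone with empty interior in $\mathbb R^n$ is the intersection in a counterexample of the kind found in \cite{BBT}. Such cones exist exactly when $n\ge4$.

\medskip
\noindent{\bf Remark 5.2.} Corollary 5.2 does not extend to infinite dimensions. In $\ell_2$ consider
$$
E:=\Big\{x:\sum_n4^nx_n^2\le1\Big\},\qquad Q:=\{x:|x_n|\le2^{-n}\ \ \forall n\}.
$$
Both sets are compact and have dense span and empty interior. Neither is generalized polyhedral.

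Every functional supports $E$, and every nonzero normal cone of $E$ is a ray. So $e_E=d(\cdot,E)$, and all representations of $E$ with the strong CHIP are linearly regular with constant $1$.

The extreme supporting half-spaces of $Q$ are the sets $\{\pm x_n\le2^{-n}\}$. So $e_Q(x)$ and $d(x,Q)$ are the $\ell_\infty$-norm and the $\ell_2$-norm of the sequence $([|x_n|-2^{-n}]_+)_n$. Hence \eqref{EB} fails, and $Q$ has a countable representation with the strong CHIP which is not linearly regular.

\section{Weak normality and Banach lattices}

In this section $A=K$ is a cone, so its support functionals are the elements of $K^\circ=\{f:f\le0\text{ on }K\}$. Following \cite{BDL,WH}, a representation $\{K_i:i\in I\}$ of $K$ by cones has the {\it normal property} if $\bigcap_i(K_i+\eta B_X)\subset K+B_X$ for some $\eta>0$. It has the {\it weak normal property} if for each $f\in X^*$ there is $\eta>0$ with
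$$
\bigcap_{i\in I}(K_i+\eta B_X)\subset\overline{K+\{y:f(y)\le1\}}.
$$
The left side lies between $\{q<\eta\}$ and $\{q\le\eta\}$. The right side is $\{f\le1\}$ if $f\in K^\circ$, and is $X$ otherwise. By homogeneity, the weak normal property is therefore condition \eqref{W}, and the normal property is linear regularity.

Condition \eqref{W} says that $\{q\le1\}$ is dually $K$-bounded in the sense of Durea and Stamate \cite{DS}. They show that dually $K$-bounded sets lie within bounded distance of $K$ when $K\subset\mathbb R^n$ is finitely generated. They also give counterexamples for the positive cone of $c_0$ and, following Goossens, for the circular cone. The sequences in those examples are prototypes of the one used below. The additional task here is to realize such a sequence by a residual, which is impossible when $K$ has an interior point.

\begin{them}
Let $K\neq X$ be a closed convex cone. Every representation of $K$ by cones with the weak normal property has the normal property if and only if $K$ is generalized polyhedral or ${\rm int}K\ne\emptyset$.
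\end{them}
\begin{proof}
{\bf The sufficiency part} follows from Lemma 2.3.

{\bf The necessity part.} Suppose that ${\rm int}K=\emptyset$ and that $K$ is not generalized polyhedral. By Proposition 5.1 we may assume that $K-K$ is dense. Put $\Sigma:=\{f\in K^\circ:\|f\|=1\}$.

We claim that $0$ lies in the weak$^*$ closure of $\Sigma$. Otherwise there are $y_1,\dots,y_k$ with $\max_j|f(y_j)|\ge1$ on $\Sigma$. Choose $u_j,v_j\in K$ with $\|y_j-u_j+v_j\|\le1/2$ and put $b:=\sum_j(u_j+v_j)$. For $f\in\Sigma$,
$$
f(b)\le-\max_j|f(u_j-v_j)|\le-1/2.
$$
By the bipolar theorem $b+\frac12B_X\subset K$, a contradiction.

By Lemma 2.2 and scaling, there are $x_n$ with $d(x_n,K)=n$ such that each $f\in K^\circ$ is positive at no more than one $x_n$. So each $f\in\Sigma$ is nonpositive at all $x_n$ with even $n$, or at all $x_n$ with odd $n$. One of these two subsets of $\Sigma$, say $G$, has $0$ in its weak$^*$ closure. Let $J$ be the corresponding set of indices, and put
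$$
S:=\{f\in\Sigma:f(x_n)\le1\ \ \forall n\in J\},\qquad q(x):=\sup_{f\in S}[f(x)]_+.
$$
Every element of $K^\circ$ has a positive multiple $f$ with $\|f\|\le1/2$ and $\sup_nf(x_n)\le1/2$. For $g\in G$ we have $1/2\le\|f+g\|\le3/2$ and $(f+g)/\|f+g\|\in S$. Hence $f(x)+g(x)\le\frac32q(x)$. Letting $g\to0$ weak$^*$ in $G$ gives $f\le\frac32q$.

Thus $\{H_f:f\in S\}$ represents $K$ and satisfies \eqref{W}. It is not linearly regular, since $q(x_n)\le1$ for $n\in J$.
\end{proof}

The two theorems single out two classical classes of Banach lattices. Recall that an {\it AM-space} is a Banach lattice with $\|x\vee y\|=\max\{\|x\|,\|y\|\}$ for $x,y\ge0$. The facts on Banach lattices used below are in \cite{MN}.

\begin{coro}
Let $X\ne\{0\}$ be a Banach lattice with positive cone $X_+$.

{\rm(a)} Every representation of $X_+$ with the strong CHIP is linearly regular if and only if $X$ is lattice isomorphic to an AM-space.

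{\rm(b)} Every representation of $X_+$ by cones with the weak normal property has the normal property if and only if $X$ has an order unit.
\end{coro}
\begin{proof}
We work with $K:=-X_+$, for which $K^\circ=X^*_+$ and $d(x,K)=\|x^+\|$. Since $K$ is pointed and spans $X$, it is generalized polyhedral only if $\dim X<\infty$. In that case all the listed conditions hold. So assume that $\dim X=\infty$. The interior points of $X_+$ are the order units, and (b) follows from Theorem 6.1.

For (a), note that the faces in Definition 3.1 are exactly the faces of $X^*_+$. So $e_K$ is monotone and positively homogeneous, and it is convex by Proposition 3.2.

Let $x,y\ge0$ and $z:=x\vee y$, and let $g\ne0$ belong to a face $\Phi$. Since $(z-x)\wedge(z-y)=0$, we can write $g=g_1+g_2$ with $g_1,g_2\ge0$ and $g_1(z-x)=g_2(z-y)=0$. Indeed, take $g_2(u):=\sup_ng(u\wedge n(z-x))$ for $u\geq0$. Hence one of the cones $\Phi\cap(z-x)^\perp$ and $\Phi\cap(z-y)^\perp$ is nonzero, and so is a face. On that face $z$ agrees with $x$ or with $y$. Therefore
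$$
e_K(x\vee y)=\max\{e_K(x),e_K(y)\}.
$$
If \eqref{EB} holds, then $x\mapsto e_K(|x|)$ is an equivalent lattice norm which makes $X$ an AM-space.

Conversely, the property in (a) is invariant under lattice isomorphisms. By Kakutani's theorem we may assume that $X$ is a closed sublattice of some $C(\Omega)$. The nonzero point evaluations are lattice homomorphisms of norm at most one, and they span extreme rays of $X^*_+$. Thus $e_K(x)\ge\|x^+\|$, which is \eqref{EB}. Theorem 5.1 now gives (a).
\end{proof}

\noindent{\bf Remark 6.1.} For the positive cone of $c_0$, the strong CHIP forces the normal property, but the weak normal property does not. For $\ell_p$ and $L_p[0,1]$ with $1\le p<\infty$, neither does.

These failures require infinitely many sets. Suppose that a representation of $-X_+$ by $k$ sets has the strong CHIP. Each $f\in X_+^*$ is then a sum of $k$ normals $g_i$ at the origin with $0\le g_i\le f$. Hence $f(x)\le k\|f\|q(x)$, and the representation is linearly regular with constant $k$. So in infinite dimensions the class of sets defined by testing only finite systems can be strictly larger than the class in Theorem 5.1. We do not describe that larger class here.

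\end{document}
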